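# Matching the Semidefinite Bound for Sparse PCA with an Optimal Number of Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalable way to certify sparse principal components is to replace the semidefinite constraint of a convex relaxation by second-order cones and a few linear cuts $\mathbf v^\top\mathbf X\mathbf v\ge0$. We determine how many cuts this approach needs when they may be tailored to the data. With $p$ features and sparsity $k\ge3$, the worst-case number required to come within a factor $1+\varepsilon$ of the semidefinite bound is
$$\Theta\Big(\min\Big\{p,\ \frac{k^2}{\varepsilon^2}\log\Big(2+\frac{\varepsilon^2p}{k^2}\Big)\Big\}\Big),$$
for all $\varepsilon$ below an absolute constant and all $p$ above one. For fixed $k$ and small fixed $\varepsilon$, logarithmically many cuts are thus necessary and sufficient. The usual trailing-eigenvector rule can need $\Omega(p/k)$ rounds. We also design a regularized method with Gaussian cuts that uses $O(k^2\varepsilon^{-2}\log p)$ of them, which is optimal when $p\ge(k/\varepsilon)^3$.

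**Keywords:** Sparse PCA, Semidefinite Optimization, Cutting Planes, Dimension Reduction

## 1. Introduction

Principal components are easiest to interpret when they involve few features. Given a covariance matrix $\mathbf\Sigma\in S^p_+$ and a budget $k$, sparse principal component analysis (PCA) therefore asks for
$$\mathrm{OPT}:=\max_{\mathbf x\in\mathbb R^p}\ \mathbf x^\top\mathbf\Sigma\mathbf x\quad\text{s.t.}\quad\|\mathbf x\|_2=1,\ \|\mathbf x\|_0\le k.\tag{1}$$

To certify that a component is nearly optimal, one needs an upper bound on (1). Bertsimas, Cory-Wright and Pauphilet (2022) obtain one from the compact convex set $\mathcal R$ of symmetric matrices $\mathbf X$ for which some $\mathbf z\in[0,1]^p$ with $\sum_i z_i\le k$ satisfies, for all $i,j$,
$$
\begin{gathered}
\operatorname{tr}(\mathbf X)=1,\qquad\|\mathbf X\|_1\le k,\qquad X_{i,i}\ge0,\qquad X_{i,j}^2\le X_{i,i}X_{j,j},\\
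|X_{i,j}|\le M_{i,j}z_i,\qquad\sum_{l=1}^pX_{i,l}^2\le X_{i,i}z_i .
\end{gathered}\tag{2}
$$
Here $M_{i,i}=1$, and $M_{i,j}=1/2$ for $i\ne j$. Their semidefinite bound is
$$U:=\max\{\langle\mathbf\Sigma,\mathbf X\rangle:\ \mathbf X\in\mathcal R,\ \mathbf X\succeq\mathbf 0\}.\tag{3}$$
As (3) is too expensive for large $p$, they select a finite set $\mathcal V\subset\mathbb R^p$ of *cuts* and compute
$$U_{\mathcal V}:=\max\{\langle\mathbf\Sigma,\mathbf X\rangle:\ \mathbf X\in\mathcal R,\ \mathbf v^\top\mathbf X\mathbf v\ge0\ \ \forall\mathbf v\in\mathcal V\},\tag{4}$$
so that $\mathrm{OPT}\le U\le U_{\mathcal V}$.

Their experiments use twenty cuts in every dimension from $p=13$ to $p=1{,}300$. It is natural to ask what the right number is, because:

- Cuts are valuable. On the Micromass data with $k=20$, they reduce the certified gap from $13.1\%$ to $5.88\%$.
- Cuts are costly. On the same instance, they multiply the runtime by more than sixteen.
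- If a budget independent of $p$ always sufficed, the semidefinite constraint could safely be dropped at any scale.

Accordingly, we study the *cut complexity*
$$m(p,k,\varepsilon):=\max_{\mathbf\Sigma\in S^p_+}\ \min\{|\mathcal V|:\ U_{\mathcal V}\le(1+\varepsilon)U\}.$$
The cuts may depend on $\mathbf\Sigma$ in any way, so a lower bound on this quantity applies to every rule for generating them. Let
$$\Psi:=\min\Big\{p,\ \frac{k^2}{\varepsilon^2}\log\Big(2+\frac{\varepsilon^2p}{k^2}\Big)\Big\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, whenever $3\le k\le p$, $p\ge1/c$ and $0<\varepsilon\le c\sqrt k$,*
$$\frac{c\,\Psi}{\log(2+\varepsilon)}\le m(p,k,\varepsilon)\le C\,\Psi .$$
*In particular, $m(p,k,\varepsilon)=\Theta(\Psi)$ if also $\varepsilon\le1$. For $\varepsilon\ge2\sqrt k$, no cuts are needed.*

### 1.1 Background and Literature Review

Three lines of work bear on this question.

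**Convex Relaxations:** The semidefinite approach to (1) originates with d'Aspremont et al. (2007), who keep only the trace, $\ell_1$ and semidefinite constraints. Stronger formulations appear in Bertsimas et al. (2022), Li and Xie (2020) and Cifuentes and Li (2026). Gaps and rounding schemes are analyzed by Chan et al. (2016) and Del Pia and Zhou (2025). These analyses compare a semidefinite bound with $\mathrm{OPT}$, whereas our subject is the cost of reproducing that bound with cuts.

**Cutting-Plane Methods:** Building on Krishnan and Mitchell (2006), Bertsimas and Cory-Wright (2020) refine a second-order cone relaxation by repeatedly cutting along a trailing eigenvector of its solution. They prove that an $\varepsilon$-feasible solution is reached within $(1+1/\varepsilon)^{p^2}$ iterations when the trace is one, and they report that a few cuts often suffice for sparse PCA. Cuts derived from the objective matrix are studied by de Roux et al. (2023).

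It is well known that factoring an optimal dual matrix gives at most $p$ cuts which reproduce a semidefinite bound exactly (see Günlük et al., 2026, Section 2.2). For (4), we know of no earlier guarantee that is sublinear in $p$, and of no earlier lower bound. The lower bounds of Braun et al. (2015) and Song and Parrilo (2021) concern a single approximation that must serve all objectives, so they do not apply to tailored cuts.

**Dimension Reduction:** The lemma of Johnson and Lindenstrauss (1984) can be viewed as a rank reduction theorem for semidefinite matrices (So et al., 2008). Its optimal dimension follows from the lower bounds of Larsen and Nelson (2017) and Alon and Klartag (2017), together with the recent upper bound of Jain (2026). Our upper bound applies Jain's theorem to a dual multiplier.

Our lower bound borrows the counting of sparse patterns from Larsen and Nelson, and the randomized rounding of Gram vectors from Alon and Klartag. Their theorems do not suffice here, for two reasons. Our hard matrix must have a small spectral norm. Moreover, a good set of cuts only yields an embedding that is accurate on most pairs within some large subset of the points.

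### 1.2 Contributions and Structure

We characterize the cut complexity and give a method that attains it in high dimension.

- In Section 2, we identify sets of cuts with low-rank multipliers and deduce the upper bounds of Theorem 1.
- In Section 3, we prove the lower bound, on instances where (3) is exact.
- In Section 4, we show that eigenvector cuts can require exponentially more rounds than necessary, and we design a method that avoids this.
- In Section 5, we extend the results to free sparse cuts, conic cuts and other relaxations.

**Notation:** We write $[p]=\{1,\dots,p\}$, $\mathbf e_i$ for the coordinate vectors, $\mathbb I$ for the identity, and $S^p_+$ for the cone of positive semidefinite (PSD) matrices. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|_F$ and $\|\cdot\|_\sigma$ are the Frobenius and spectral norms. Logarithms are natural. Throughout, $3\le k\le p$ are integers and $\mathbf\Sigma\ne\mathbf 0$.

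## 2. A Low-Rank Reformulation and an Upper Bound

In Section 2.1 we express (3) and (4) through multipliers. In Section 2.2 we compress the multiplier of (3).

### 2.1 Cuts as Low-Rank Multipliers

We begin with a supply of feasible matrices.

**Lemma 2.** *Let $\emptyset\ne\mathcal T\subseteq[p]$, and let $\mathbf K$ be a symmetric matrix supported on $\mathcal T\times\mathcal T$. Suppose that $\|\mathbf K\|_\infty\le1$, and that $K_{i,i}=1$ and $\sum_j|K_{i,j}|\le k$ for every $i\in\mathcal T$. Then $\mathbf K/|\mathcal T|\in\mathcal R$.*

**Proof.** Put $n=|\mathcal T|$ and $\mathbf X=\mathbf K/n$. Let $z_i=\min(1,k/n)$ on $\mathcal T$, and $z_i=0$ elsewhere. The budget on $\mathbf z$ and the first line of (2) are immediate.

For $i\in\mathcal T$ we have $\sum_jK_{i,j}^2\le\min(n,k)=nz_i$, which is the last constraint in (2). Also $X_{i,i}=1/n\le z_i$. Off-diagonal entries occur only if $n\ge2$, and then $|X_{i,j}|\le1/n\le z_i/2$. ∎

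In particular, $\mathcal R$ contains $\mathbb I/p$, every $\mathbf e_i\mathbf e_i^\top$, and every $\frac12(\mathbf e_i\pm\mathbf e_j)(\mathbf e_i\pm\mathbf e_j)^\top$ with $i\ne j$. Define
$$f(\mathbf W):=\max_{\mathbf X\in\mathcal R}\langle\mathbf\Sigma+\mathbf W,\mathbf X\rangle .$$

**Lemma 3.**

*(a) A set of at most $m$ cuts with $U_{\mathcal V}\le u$ exists if and only if some $\mathbf W\succeq\mathbf 0$ of rank at most $m$ has $f(\mathbf W)\le u$.*

*(b) There is an $\mathbf S\succeq\mathbf 0$ with $f(\mathbf S)=U$ and $S_{i,i}\le U$ for all $i$.*

**Proof.** The matrix $\mathbb I/p\in\mathcal R$ is positive definite and satisfies every nonzero cut strictly. Lagrangian duality over the convex set $\mathcal R$ therefore holds with attainment (Luenberger, 1969, Section 8.6).

For (4), this gives $\mu_{\mathbf v}\ge0$ with $U_{\mathcal V}=f(\sum_{\mathbf v}\mu_{\mathbf v}\mathbf v\mathbf v^\top)$. Conversely, write a PSD matrix of rank at most $m$ as $\mathbf W=\sum_{\mathbf v\in\mathcal V}\mathbf v\mathbf v^\top$ with $|\mathcal V|\le m$. Then $\langle\mathbf W,\mathbf X\rangle\ge0$ on the feasible set of (4), so $U_{\mathcal V}\le f(\mathbf W)$.

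For (3), duality gives $\mathbf S\succeq\mathbf 0$ with $f(\mathbf S)=U$. Taking $\mathbf X=\mathbf e_i\mathbf e_i^\top$ shows that $\Sigma_{i,i}+S_{i,i}\le U$. ∎

### 2.2 Compressing the Multiplier via the Johnson–Lindenstrauss Lemma

The $\ell_1$ constraint makes $f$ a $k$-Lipschitz function with respect to $\|\cdot\|_\infty$. Hence it suffices to approximate $\mathbf S$ entrywise, for which we use the following result.

**Theorem 4 (Jain, 2026, Theorem 1.1).** *There is an absolute constant $C_0$ with the following property. For any $n\ge2$ points of a Euclidean space and any $0<\eta<1/2$, there is a linear map $\Phi$ into dimension at most $C_0\eta^{-2}\log(2+\eta^2n)$ such that any two of the points satisfy*
$$(1+\eta)^{-1}\|\mathbf a-\mathbf b\|_2\le\|\Phi\mathbf a-\Phi\mathbf b\|_2\le\|\mathbf a-\mathbf b\|_2 .$$

**Theorem 5.** *If $0<\varepsilon\le2\sqrt k$, then $m(p,k,\varepsilon)\le C\Psi$ for an absolute constant $C$.*

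**Proof.** Taking $\mathbf W=\mathbf S$ in Lemma 3 shows that $p$ cuts suffice.

For the other bound, write $S_{i,j}=U\langle\mathbf s_i,\mathbf s_j\rangle$ with $\|\mathbf s_i\|_2\le1$. We may assume $\mathbf S\neq\mathbf 0$. Apply Theorem 4 to $\{\mathbf 0,\mathbf s_1,\dots,\mathbf s_p\}$ with $\eta=\varepsilon/(4k)$, and put $W_{i,j}=U\langle\Phi\mathbf s_i,\Phi\mathbf s_j\rangle$.

Each squared norm decreases by an amount in $[0,2\eta]$, and each squared distance by an amount in $[0,8\eta]$. By polarization, $\|\mathbf W-\mathbf S\|_\infty\le4\eta U$. Therefore
$$f(\mathbf W)\le f(\mathbf S)+4k\eta U=(1+\varepsilon)U .$$
The rank of $\mathbf W$ is at most $16C_0(k/\varepsilon)^2\log(2+\varepsilon^2p/k^2)$, and Lemma 3(a) concludes the proof. ∎

The last claim of Theorem 1 follows from a Gershgorin estimate and the column truncation idea of Chan et al. (2016).

**Proposition 6.** *Without any cuts, $U_\emptyset\le2\sqrt k\,\mathrm{OPT}$.*

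**Proof.** If $\mathbf x$ is feasible in (1), then $(\mathbf e_i^\top\mathbf\Sigma\mathbf x)^2\le\Sigma_{i,i}\,\mathbf x^\top\mathbf\Sigma\mathbf x\le\mathrm{OPT}^2$. So any $k$ entries in a row of $\mathbf\Sigma$ have Euclidean norm at most $\mathrm{OPT}$.

Call an entry large if its magnitude exceeds $\mathrm{OPT}/\sqrt k$. Each row has fewer than $k$ large entries, and their magnitudes sum to at most $\sqrt k\,\mathrm{OPT}$. For $\mathbf X\in\mathcal R$ we have $|X_{i,j}|\le(X_{i,i}+X_{j,j})/2$, so large entries contribute at most $\sqrt k\,\mathrm{OPT}$ to $\langle\mathbf\Sigma,\mathbf X\rangle$. The other entries contribute at most $\|\mathbf X\|_1\mathrm{OPT}/\sqrt k\le\sqrt k\,\mathrm{OPT}$. ∎

## 3. A Matching Lower Bound

One might hope that the second-order cones, or a multiplier unrelated to $\mathbf S$, would allow fewer cuts. The next theorem rules this out.

**Theorem 7.** *There is an absolute constant $c\in(0,1/4]$ with the following property. Whenever $p\ge1/c$ and $0<\varepsilon\le c\sqrt k$, some $p\times p$ correlation matrix has $U=\mathrm{OPT}$, and yet every $\mathcal V$ with $U_{\mathcal V}\le(1+\varepsilon)U$ satisfies $|\mathcal V|\ge c\Psi/\log(2+\varepsilon)$.*

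**Remark 8.** The matrix we construct has a $2$-sparse leading eigenvector. The theorem thus describes a limitation of certificates of the form (4), present even when (1) is easy.

In Section 3.1 we construct a matrix that resists low-rank approximation in a robust sense. In Section 3.2 we place it in the orthogonal complement of the optimal components, where it does not affect $U$ but where every good multiplier must nearly cancel it. Section 3.3 selects the parameters.

### 3.1 An Incompressible Matrix of Small Spectral Norm

**Lemma 9.** *There is an absolute constant $c_0\in(0,1/256]$ with the following property. Let $\beta\ge2$, let $N$ be an integer, and let $1/c_0\le d\le c_0N$. Then there is an $\mathbf A\in\mathbb R^{N\times N}$ with $\|\mathbf A\|_\sigma\le256\sqrt d$ such that the conditions*

- *$\mathcal I,\mathcal J\subseteq[N]$ each have at least $N/2$ elements,*
- *$\mathbf u_i,\mathbf w_j\in\mathbb R^m$ have squared norms at most $\beta\sqrt d$, and*
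- *$|A_{i,j}-\langle\mathbf u_i,\mathbf w_j\rangle|\le1/8$ for all but at most $Nd/64$ pairs in $\mathcal I\times\mathcal J$*

*together imply $m>c_0\,d\log(N/d)/\log\beta$.*

**Proof.** We take $c_0$ sufficiently small throughout. Put
$$\rho=\frac dN,\qquad\ell=\log\frac1\rho,\qquad x=\frac{c_0}{\log\beta},\qquad r=(\beta\sqrt d)^{1/2},\qquad a=\frac1{32r\sqrt\ell}.$$
Since vectors can be padded with zeros, it suffices to exclude $m=\lfloor xd\ell\rfloor$. Fix this value of $m$, and note that $a\sqrt m\le\sqrt d/(32r)\le r$.

*Step 1: Low-dimensional grids generate few patterns.* Let $\Lambda$ be the set of points of $a\mathbb Z^m$ with norm at most $2r$. If $m\ge1$, the cubes of side $a$ centered at these points have disjoint interiors and lie in the ball of radius $3r$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, so
$$|\Lambda|\le\Big(\frac{3r\sqrt{2\pi e}}{a\sqrt m}\Big)^m\le\Big(400\beta\sqrt{d\ell/m}\Big)^m .$$
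The right side increases with $m$ on $(0,d\ell]$. Therefore
$$\log|\Lambda|\le d\ell\,x\log\frac{400\beta}{\sqrt x}\le d\ell\,(10c_0+2\sqrt{c_0})\le\frac{d\ell}{128}.$$
The final bound also holds if $m=0$, when $|\Lambda|=1$.

Let $\mathfrak F$ be the family of all sets of the form
$$\{(i,j)\in[N]^2:\ |\langle\tilde{\mathbf u}_i,\tilde{\mathbf w}_j\rangle|>1/2\},\qquad\tilde{\mathbf u}_1,\dots,\tilde{\mathbf u}_N,\tilde{\mathbf w}_1,\dots,\tilde{\mathbf w}_N\in\Lambda .$$
Then $|\mathfrak F|\le|\Lambda|^{2N}\le\exp(Nd\ell/64)$.

*Step 2: A random matrix avoids these patterns.* Let $\mathbf G\in\{0,\pm1\}^{N\times N}$ have independent entries, equal to $1$ and to $-1$ with probability $\rho/2$ each. Consider the following events.

1. $\mathbf G$ has at most $2Nd$ nonzero entries.
2. Every submatrix with at least $N/2$ rows and $N/2$ columns has at least $Nd/8$ nonzero entries.
3. $\operatorname{tr}((\mathbf G\mathbf G^\top)^2)\le12Nd^2$.
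4. Every $\mathcal F\in\mathfrak F$ with $|\mathcal F|\le3Nd$ contains fewer than $Nd/16$ nonzero positions of $\mathbf G$.

Event 1 fails with probability at most $1/(Nd)$, by Chebyshev's inequality. Event 2 fails with probability at most $4^Ne^{-Nd/32}$, by Chernoff's bound and a union bound. Event 3 fails with probability at most $1/4$, by Markov's inequality, since
$$\mathbb E\operatorname{tr}((\mathbf G\mathbf G^\top)^2)\le N^2\rho+2N^3\rho^2\le3Nd^2 .$$
A fixed set of at most $3Nd$ positions contains $Nd/16$ or more nonzeros with probability at most $(48e\rho)^{Nd/16}\le e^{-Nd\ell/32}$. By Step 1, event 4 thus fails with probability at most $e^{-Nd\ell/64}$.

These probabilities sum to less than one, so we may fix a $\mathbf G$ with all four properties.

*Step 3: Spectral truncation.* Obtain $\mathbf A$ from $\mathbf G$ by replacing each singular value above $256\sqrt d$ with zero. By property 3, $\|\mathbf G-\mathbf A\|_F^2\le12Nd/256^2$. Hence $|G_{i,j}-A_{i,j}|>1/8$ for at most $Nd/64$ pairs.

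*Step 4: Rounding an embedding to the grid.* Suppose that $\mathcal I,\mathcal J,\mathbf u_i,\mathbf w_j$ satisfy the three conditions. Round each coordinate of each vector to an adjacent multiple of $a$, independently and without bias. Since $a\sqrt m\le r$, the rounded vectors $\tilde{\mathbf u}_i,\tilde{\mathbf w}_j$ lie in $\Lambda$. We have
$$\langle\tilde{\mathbf u}_i,\tilde{\mathbf w}_j\rangle-\langle\mathbf u_i,\mathbf w_j\rangle=\langle\tilde{\mathbf u}_i-\mathbf u_i,\mathbf w_j\rangle+\langle\tilde{\mathbf u}_i,\tilde{\mathbf w}_j-\mathbf w_j\rangle .$$
Apply Hoeffding's inequality to each term on the right, conditioning on $\tilde{\mathbf u}_i$ for the second. Each exceeds $1/16$ in magnitude with probability at most
$$2\exp\Big(-\frac{2}{16^2a^2(2r)^2}\Big)=2\rho^2 .$$
So there is a rounding in which at most $4\rho^2N^2\le Nd/64$ inner products move by more than $1/8$. Fix it.

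Set $\tilde{\mathbf u}_i=\mathbf 0$ for $i\notin\mathcal I$ and $\tilde{\mathbf w}_j=\mathbf 0$ for $j\notin\mathcal J$. Let $\mathcal F\subseteq\mathcal I\times\mathcal J$ be the resulting member of $\mathfrak F$. For all but $3Nd/64$ pairs of $\mathcal I\times\mathcal J$ we have $|G_{i,j}-\langle\tilde{\mathbf u}_i,\tilde{\mathbf w}_j\rangle|\le3/8$. Such a pair belongs to $\mathcal F$ exactly when $G_{i,j}\ne0$.

Property 1 now gives $|\mathcal F|\le3Nd$. By property 2, $\mathcal F$ contains at least $Nd/8-3Nd/64>Nd/16$ nonzero positions. This contradicts property 4. ∎

### 3.2 A Hard Correlation Matrix

Let $N=\lfloor p/4\rfloor$, $1/c_0\le d\le c_0N$ and $\beta=512(1+\varepsilon)$, and take $\mathbf A$ from Lemma 9. Put
$$\delta=\frac1{512\sqrt d},\qquad\mathbf B=\frac12\mathbb I+\delta\begin{pmatrix}\mathbf 0&\mathbf A\\\mathbf A^\top&\mathbf 0\end{pmatrix},$$
so that $\mathbf 0\preceq\mathbf B\preceq\mathbb I$. We group the first $4N$ features into pairs, and for $b\in[2N]$ define the orthonormal vectors
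$$\mathbf x_b=\frac{\mathbf e_{2b-1}+\mathbf e_{2b}}{\sqrt2},\qquad\mathbf y_b=\frac{\mathbf e_{2b-1}-\mathbf e_{2b}}{\sqrt2}.$$
Our instance is
$$\mathbf\Sigma=\sum_b\mathbf x_b\mathbf x_b^\top+\sum_{b,b'}B_{b,b'}\,\mathbf y_b\mathbf y_{b'}^\top+\frac34\sum_{i>4N}\mathbf e_i\mathbf e_i^\top.\tag{5}$$
It satisfies $\mathbf 0\preceq\mathbf\Sigma\preceq\mathbb I$ and $\mathbf\Sigma\mathbf x_1=\mathbf x_1$, so $\mathrm{OPT}=U=1$. Every diagonal entry equals $3/4$. Thus $\frac43\mathbf\Sigma$ is a correlation matrix, and it requires the same cuts.

We probe multipliers with a family of test matrices. Fix $0\le\theta\le\min(1,\varepsilon)$, $0<\gamma\le1$ and a positive integer $h$ such that
$$2^{14}\varepsilon\sqrt d\le\gamma h\le\frac{k-2}2,\qquad h\le\frac d{32}.\tag{6}$$
For any $\mathbf H\in\{0,\pm1\}^{N\times N}$ with at most $h$ nonzeros in each row and column, let
$$\mathbf X_{\mathbf H}=\frac1{4N}\Big[\sum_b\big((2-\theta)\mathbf x_b\mathbf x_b^\top+\theta\,\mathbf y_b\mathbf y_b^\top\big)+2\gamma\sum_{i,j}H_{i,j}\big(\mathbf y_i\mathbf y_{N+j}^\top+\mathbf y_{N+j}\mathbf y_i^\top\big)\Big].\tag{7}$$
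Each of the first $4N$ rows of the bracketed matrix has a diagonal entry $1$, one entry $1-\theta$, and at most $2h$ entries $\pm\gamma$. All other entries vanish. By (6) and Lemma 2, $\mathbf X_{\mathbf H}\in\mathcal R$.

**Proposition 10.** *Assume (6). Suppose that $\mathbf W\succeq\mathbf 0$ satisfies $\langle\mathbf\Sigma+\mathbf W,\mathbf X\rangle\le1+\varepsilon$ for every $\mathbf X=\mathbf X_{\mathbf H}$ and every $\mathbf X=\mathbf y_b\mathbf y_b^\top$. Then*
$$\operatorname{rank}(\mathbf W)>\frac{c_0\,d\log(N/d)}{10\log(2+\varepsilon)}.$$

**Proof.** Let $m$ be the rank of $\mathbf W$, and choose $\mathbf g_b\in\mathbb R^m$ with $\mathbf y_b^\top\mathbf W\mathbf y_{b'}=\langle\mathbf g_b,\mathbf g_{b'}\rangle$. Testing with $\mathbf y_b\mathbf y_b^\top$ gives $\|\mathbf g_b\|_2^2\le1+\varepsilon$. For $i,j\in[N]$, define
$$E_{i,j}:=\mathbf y_i^\top(\mathbf\Sigma+\mathbf W)\mathbf y_{N+j}=\delta A_{i,j}+\langle\mathbf g_i,\mathbf g_{N+j}\rangle,$$
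and call $(i,j)$ *bad* if $|E_{i,j}|>\delta/8$.

Let $\mathcal H$ be an inclusion-maximal set of bad pairs with at most $h$ pairs in each row and column. Put $H_{i,j}=\operatorname{sign}(E_{i,j})$ on $\mathcal H$, and $H_{i,j}=0$ elsewhere. The first sum in (7) is PSD, so its inner product with $\mathbf W$ is nonnegative. Its inner product with $\mathbf\Sigma$ is $4N-N\theta$. Therefore
$$1+\varepsilon\ge\langle\mathbf\Sigma+\mathbf W,\mathbf X_{\mathbf H}\rangle\ge1-\frac\theta4+\frac\gamma N\sum_{(i,j)\in\mathcal H}|E_{i,j}|\ge1-\varepsilon+\frac{\gamma\delta|\mathcal H|}{8N}.$$
By (6), it follows that $|\mathcal H|\le2^{13}N\varepsilon\sqrt d/\gamma\le Nh/2$.

Let $\mathcal I$ and $\mathcal J$ be the sets of rows and of columns that contain fewer than $h$ pairs of $\mathcal H$. Each has at least $N/2$ elements. By maximality, every bad pair in $\mathcal I\times\mathcal J$ belongs to $\mathcal H$. Hence there are at most $Nh/2\le Nd/64$ such pairs.

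Finally, put $\mathbf u_i=\mathbf g_i/\sqrt\delta$ and $\mathbf w_j=-\mathbf g_{N+j}/\sqrt\delta$. These vectors have squared norms at most $\beta\sqrt d$, and
$$A_{i,j}-\langle\mathbf u_i,\mathbf w_j\rangle=E_{i,j}/\delta .$$
All three conditions of Lemma 9 hold. The claim follows because $\log\beta\le10\log(2+\varepsilon)$. ∎

### 3.3 Selecting the Parameters

**Proof of Theorem 7.** Take
$$d=\min\Big\{c_0N,\ \frac{2^{-36}k^2}{\varepsilon^2}\Big\},\qquad\theta=0,\qquad\gamma=\frac14,\qquad h=\lceil2^{16}\varepsilon\sqrt d\,\rceil.\tag{8}$$
We have $N\ge p/8$, $p\ge\max(k,1/c)$ and $\varepsilon^2\le c^2k$. If $c$ is small enough, then
$$d\ge\min\Big\{\frac{c_0}{8c},\frac{2^{-36}}{c^2}\Big\}\ge\frac1{c_0},\qquad\frac d{\varepsilon^2}\ge\min\Big\{\frac{c_0}{8c^2},\frac{2^{-36}}{c^4}\Big\}\ge2^{44}.$$
Thus $h\le d/64+1\le d/32$. Moreover, since $k\ge3$,
$$2^{14}\varepsilon\sqrt d\le\gamma h\le2^{14}\varepsilon\sqrt d+\frac14\le\frac k{16}+\frac14\le\frac{k-2}2.\tag{9}$$
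This verifies (6).

Now suppose that $U_{\mathcal V}\le1+\varepsilon$ on the instance (5). By Lemma 3(a), some $\mathbf W\succeq\mathbf 0$ of rank at most $|\mathcal V|$ has $f(\mathbf W)\le1+\varepsilon$, and Proposition 10 applies to it. It remains to show that $d\log(N/d)=\Omega(\Psi)$.

- If $d=c_0N$, then $d\log(N/d)\ge c_0p/8\ge c_0\Psi/8$.
- Otherwise $d=2^{-36}k^2/\varepsilon^2$, and $N/d\ge\max\{4,\,2\varepsilon^2p/k^2\}\ge2+\varepsilon^2p/k^2$. Hence $d\log(N/d)\ge2^{-36}\Psi$.

Decreasing $c$ if necessary completes the proof. ∎

Theorem 5, Proposition 6 and Theorem 7 together prove Theorem 1.

## 4. Generating the Cuts

The cuts of Theorem 5 come from a dual solution of (3), the very problem we wish to avoid. We now ask whether an iterative method can find comparably few.

### 4.1 A Lower Bound for Eigenvector Cuts

Call a method *local* if it starts from $\mathcal V=\emptyset$ and, in each round, selects an optimal solution $\mathbf X$ of (4) and adds finitely many cuts supported on $\{i:X_{i,i}>0\}$.

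By (2), a row of $\mathbf X$ vanishes whenever its diagonal entry does. Every eigenvector with a negative eigenvalue therefore has such a support. So the trailing-eigenvector rule is local, however ties are broken.

**Theorem 11.** *For every $p\ge4k$ there is a $\mathbf\Sigma\in S^p_+$ on which every local method has $U_{\mathcal V}\ge\frac{\sqrt k}{3}\,U$ after fewer than $\lfloor p/(4k)\rfloor$ rounds.*

**Remark 12.** For fixed $k\ge10$, eigenvector cuts may thus need $\Omega(p)$ rounds to come within $5\%$ of $U$, although $O(\log p)$ cuts suffice.

**Proof.** Let $q$ be the power of two with $k\le q<2k$, and let $\mathbf Q$ be a $q\times q$ Hadamard matrix. Define
$$\mathbf\Sigma_0=\begin{pmatrix}\mathbb I&\mathbf Q/\sqrt q\\\mathbf Q^\top/\sqrt q&\mathbb I\end{pmatrix},\qquad\mathbf Z(t,r)=\frac1{2q}\begin{pmatrix}t\,\mathbb I&r\mathbf Q/q\\r\mathbf Q^\top/q&t\,\mathbb I\end{pmatrix}.$$
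The eigenvalues of $\mathbf\Sigma_0$ are $0$ and $2$. For $t,r\ge0$, the matrix $\mathbf Z(t,r)$ has trace $t$ and $\ell_1$ norm $t+r$, and $\langle\mathbf\Sigma_0,\mathbf Z(t,r)\rangle=t+r/\sqrt q$.

Let $n=\lfloor p/(2q)\rfloor\ge\lfloor p/(4k)\rfloor$, and choose weights $1=\omega_1>\dots>\omega_n\ge0.95$. Let $\mathbf\Sigma$ be block diagonal with blocks $\omega_b\mathbf\Sigma_0$, padded with zeros. Then $U\le2$.

*Claim: if all cuts are supported on the first $j<n$ blocks, then every optimal $\mathbf X$ in (4) is supported on the first $j+1$ blocks.*

Suppose instead that $X_{i,i}>0$ for some $i$ beyond block $j+1$, and let $\mathbf z$ accompany $\mathbf X$ in (2). Let $\mathcal T$ be the set of coordinates outside the first $j$ blocks. For $i\in\mathcal T$, let $r_i$ be the sum of $|X_{i,l}|$ over the at most $q$ indices $l\ne i$ with $\Sigma_{i,l}\ne0$. Put
$$t=\sum_{i\in\mathcal T}X_{i,i}>0,\qquad r=\sum_{i\in\mathcal T}r_i,\qquad\zeta=\sum_{i\in\mathcal T}z_i\le k .$$
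The $2\times2$ minors give $r\le qt$, and the big-$M$ constraints give $r\le q\zeta/2$. The last constraint of (2) gives $z_i\ge X_{i,i}+r_i^2/(qX_{i,i})$ whenever $X_{i,i}>0$. Summing and applying the Cauchy–Schwarz inequality yields $t+r^2/(qt)\le\zeta$.

Now erase all rows and columns of $\mathbf X$ indexed by $\mathcal T$, and place $\mathbf Z(t,r)$ in block $j+1$. Set $z_i=\zeta/(2q)\le1$ on that block and $z_i=0$ on the rest of $\mathcal T$. The three inequalities just derived give the minor, big-$M$ and row constraints on the new block. The other rows only lose off-diagonal entries. The trace and the cuts are unaffected, and the $\ell_1$ norm does not increase. The new matrix is therefore feasible.

Let $\omega(i)$ be the weight of the block containing $i$, or zero for a padding coordinate. The coordinates in $\mathcal T$ previously contributed at most
$$\sum_{i\in\mathcal T}\omega(i)\Big(X_{i,i}+\frac{r_i}{\sqrt q}\Big)<\omega_{j+1}\Big(t+\frac r{\sqrt q}\Big)$$
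to the objective, and they now contribute the right side. This contradicts optimality and proves the claim.

By induction, the cuts present after $j<n$ rounds are supported on the first $j$ blocks. The matrix with $\mathbf Z(1,k-1)$ in block $j+1$ and zeros elsewhere satisfies these cuts, and it lies in $\mathcal R$ by Lemma 2. Its value is at least $0.95\,k/\sqrt{2k}\ge\frac23\sqrt k\ge\frac{\sqrt k}{3}U$. ∎

### 4.2 A Regularized Method with Gaussian Cuts

A local method fails because it repairs one block at a time. We therefore add an entropy term, which spreads the master solution over all nearly optimal directions, and we normalize cuts coordinatewise. The first device is that of entropy-regularized boosting (Warmuth et al., 2008), whose potential argument we adapt. The second leads to Gaussian sampling in the manner of Goemans and Williamson (1995).

Let $\mathcal W$ be the probability simplex on the $2p^2$ indices $a=(i,j,\pm)$. For $\mathbf w\in\mathcal W$, define
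$$X(\mathbf w)_{i,j}=k\,(w_{i,j,+}-w_{i,j,-}),\qquad D(\mathbf w)=\sum_aw_a\log(2p^2w_a).$$
Every matrix with $\|\mathbf X\|_1\le k$ equals some $\mathbf X(\mathbf w)$, and $0\le D(\mathbf w)\le L:=\log(2p^2)$. Given $\tau>0$, the master problem is
$$\varphi(\mathcal V):=\max_{\mathbf w\in\mathcal W}\ \langle\mathbf\Sigma,\mathbf X(\mathbf w)\rangle-\tau D(\mathbf w)\quad\text{s.t.}\quad\mathbf X(\mathbf w)\in\mathcal R,\ \ \mathbf v^\top\mathbf X(\mathbf w)\mathbf v\ge0\ \ \forall\mathbf v\in\mathcal V.\tag{10}$$
The separation problem is
$$\nu(\mathbf X):=\max\{-\langle\mathbf Y,\mathbf X\rangle:\ \mathbf Y\succeq\mathbf 0,\ Y_{i,i}\le1\ \ \forall i\in[p]\}.\tag{11}$$

> **Algorithm 1** A regularized cutting-plane method for Problem (3)
>
> **Require:** $\mathbf\Sigma$, sparsity $k$, number of cuts $m\ge1$, weight $\tau>0$
>
> 1. Set $\mathcal V_0\leftarrow\emptyset$.
> 2. For $t=0,\dots,m-1$:
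>    - Solve (10) with the cuts $\mathcal V_t$ to obtain $\mathbf w_t$, and set $\mathbf X_t\leftarrow\mathbf X(\mathbf w_t)$.
>    - Find $\mathbf Y_t$ feasible in (11) with $\nu_t:=-\langle\mathbf Y_t,\mathbf X_t\rangle\ge\nu(\mathbf X_t)/2$.
>    - Draw $\mathbf v\sim\mathcal N(\mathbf 0,\mathbf Y_t)$, and set $\mathcal V_{t+1}\leftarrow\mathcal V_t\cup\{\mathbf v\}$.
> 3. **Return** $\mathcal V_m$ and the bound $U_{\mathcal V_m}$.

The returned bound is valid for every outcome of the sampling. Its expected quality is as follows.

**Theorem 13.** *Algorithm 1 satisfies*
$$\mathbb E\,U_{\mathcal V_m}\le U+\tau L+\frac{64k^2U^2}{\tau m}.$$
*In particular, if $U/2\le\hat U\le2U$ and $\tau=8k\hat U/\sqrt{mL}$, then*
$$\mathbb E\,U_{\mathcal V_m}\le\Big(1+20k\sqrt{\frac{\log(2p^2)}m}\Big)U .$$

**Remark 14.** Thus $\lceil400k^2\varepsilon^{-2}\log(2p^2)\rceil$ cuts give expected relative error at most $\varepsilon$. By Theorem 7, this count is optimal up to a constant factor when $\varepsilon\le c$ and $p\ge(k/\varepsilon)^3$. No prior estimate of $U$ is needed: since $\max_i\Sigma_{i,i}\le U\le k\max_i\Sigma_{i,i}$, one can try $O(\log k)$ values of $\hat U$ and keep the best run.

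**Remark 15.** Problem (10) involves only second-order and exponential cones. Problem (11) is semidefinite, but it is of Max-Cut type and has $p$ linear constraints, whereas (3) has on the order of $p^2$. Interior point methods handle such problems in $O(p^2)$ memory (Helmberg et al., 1996), and we need only a factor-two approximation.

**Proof of Theorem 13.** Let $\Delta_t=\varphi(\mathcal V_t)-U$.

*Step 1: A large gap implies a large violation.* With $\mathbf S$ as in Lemma 3(b), the matrix $\mathbf S/U$ is feasible in (11). Therefore
$$\Delta_t\le\langle\mathbf\Sigma,\mathbf X_t\rangle-U\le-\langle\mathbf S,\mathbf X_t\rangle\le U\nu(\mathbf X_t)\le2U\nu_t.\tag{12}$$
Also $0\le\nu_t\le\|\mathbf Y_t\|_\infty\|\mathbf X_t\|_1\le k$.

*Step 2: The effect of one cut.* Since $\|\mathbb I/p\|_1<k$, Problem (10) has a feasible point with all coordinates positive. The function $w\log w$ has slope $-\infty$ at zero, so all coordinates of $\mathbf w_t$ are positive too. By first-order optimality, any $\mathbf w$ feasible for the cuts $\mathcal V_t$ has objective value at most
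$$\varphi(\mathcal V_t)-\tau\,\mathrm{KL}(\mathbf w\,\|\,\mathbf w_t),$$
where $\mathrm{KL}$ denotes relative entropy.

Put $\xi_{i,j,\pm}=\pm v_iv_j$, so that the new cut reads $\sum_aw_a\xi_a\ge0$. For any $\eta\ge0$, the Gibbs variational formula gives
$$\Delta_{t+1}-\Delta_t\le\tau\max_{\mathbf w\in\mathcal W}\Big\{\eta\sum_aw_a\xi_a-\mathrm{KL}(\mathbf w\,\|\,\mathbf w_t)\Big\}=\tau\log\sum_aw_{t,a}e^{\eta\xi_a}.\tag{13}$$

*Step 3: Averaging over the cut.* Let $\mathbb E_t$ denote expectation over $\mathbf v$, given all earlier choices, and take $\eta=\nu_t/(8k)\le1/8$. Each $v_i$ is a centered Gaussian of variance at most one. By the Cauchy–Schwarz inequality, $\mathbb E_t|\xi_a|^n\le\mathbb E g^{2n}$ for all $n$, where $g$ is standard normal. Hence
$$\mathbb E_t\big[\xi_a^2e^{\eta|\xi_a|}\big]\le\mathbb E\big[g^4e^{\eta g^2}\big]=3(1-2\eta)^{-5/2}\le8 .$$
Since $e^y\le1+y+\frac12y^2e^{|y|}$, we obtain $\mathbb E_te^{\eta\xi_a}\le1+\eta\,\mathbb E_t\xi_a+4\eta^2$. Moreover,
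$$\sum_aw_{t,a}\mathbb E_t\xi_a=\frac{\langle\mathbf Y_t,\mathbf X_t\rangle}k=-\frac{\nu_t}k .$$
Using $\log y\le y-1$ in (13), followed by (12), we find
$$\mathbb E_t\Delta_{t+1}\le\Delta_t-\frac{\tau\nu_t^2}{16k^2}\le\Delta_t-\kappa\max(\Delta_t,0)^2,\qquad\kappa:=\frac\tau{64k^2U^2}.$$

*Step 4: Solving the recursion.* Let $\alpha_t=\mathbb E\Delta_t$. Jensen's inequality gives $\alpha_{t+1}\le\alpha_t-\kappa\max(\alpha_t,0)^2$. If $\alpha_m>0$, then all earlier terms are positive and $1/\alpha_{t+1}\ge1/\alpha_t+\kappa$. In every case, then, $\alpha_m\le1/(\kappa m)$.

Since $U_{\mathcal V}\le\varphi(\mathcal V)+\tau L$, the first claim follows. For the second, the stated choice of $\tau$ bounds the expected relative error by
$$8k\sqrt{L/m}\,\Big(\frac{\hat U}U+\frac U{\hat U}\Big)\le20k\sqrt{L/m}.$$
∎

### 4.3 Summary and Guidelines

Our results support the following conclusions.

- No budget that depends only on $k$ and $\varepsilon$ is safe for small $\varepsilon$. A budget that grows like $\log p$ is.
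- Once $\varepsilon\le\min(c,k/\sqrt p)$, a constant fraction of the $p$ cuts supplied by duality may be necessary.
- A method that reaches the logarithmic count cannot confine its cuts to the support of unregularized master solutions.

These are worst-case statements, and the constants in Theorem 7 are far from optimized. They are compatible with the reported success of twenty eigenvector cuts on real data. We have not tested Algorithm 1 numerically. For large $\varepsilon$, we do not know whether the factor $\log(2+\varepsilon)$ in Theorem 1 can be removed.

## 5. Three Extensions and their Cut Complexity

Finally, we examine three ways of changing the rules.

### 5.1 Sparse Cuts for Free

A common strengthening of the $2\times2$ minor constraints requires all $s\times s$ principal submatrices to be PSD (see Blekherman et al., 2022). This amounts to imposing every cut with at most $s$ nonzero entries. Let $\mathcal R_s\subseteq\mathcal R$ be the resulting set.

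**Theorem 16.** *There is an absolute constant $c'>0$ with the following property. If $p\ge1/c$, $0<\varepsilon\le c$ and $2\le s\le c'\min\{\sqrt p,\,k/\varepsilon\}$, then Theorem 7 remains true with $\mathcal R_s$ in place of $\mathcal R$ in (4).*

**Remark 17.** For small $\varepsilon$ and $p\ge(k/c')^2$, we may take $s=k$. Enforcing semidefiniteness on every support that Problem (1) could use thus saves at most a constant factor.

**Proof.** Keep $d$ as in (8), and take $\theta=\varepsilon$, $\gamma=\varepsilon/s$ and $h=\lceil2^{14}s\sqrt d\,\rceil$. Since $\gamma\le1/4$, the chain (9) still holds. For $c'$ small enough we have $\sqrt d\ge2^{20}s$, so $h\le d/64+1\le d/32$. Hence (6) holds.

On the first $4N$ coordinates, the first sum in (7) dominates $\theta\mathbb I$. The remaining term has entries of magnitude at most $\gamma$, so its principal submatrices of order at most $s$ have spectral norm at most $s\gamma=\theta$. Thus $\mathbf X_{\mathbf H}\in\mathcal R_s$.

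The set $\mathcal R_s$ is compact and convex, and it also contains $\mathbb I/p$ and each $\mathbf y_b\mathbf y_b^\top$. Lemma 3(a) and Proposition 10 therefore apply as before. ∎

### 5.2 Conic Cuts

Each linear cut can be strengthened to the second-order cone constraint $\|\mathbf X\mathbf v\|_2^2\le\mathbf v^\top\mathbf X\mathbf v$, which is valid for PSD matrices of trace one. Alternatively, $m$ cuts can be merged into the matrix inequality $\mathbf P^\top\mathbf X\mathbf P\succeq\mathbf 0$, where $\mathbf P\in\mathbb R^{p\times m}$. Neither change improves the best achievable bound.

**Proposition 18.** *On every instance, a bound obtained by adding to $\mathcal R$ either $m$ such cone constraints or one such matrix inequality is also achieved by at most $m$ linear cuts.*

**Proof.** For the matrix inequality, we may assume that $\mathbf P$ has independent columns, so that $\mathbb I/p$ is strictly feasible. Duality then gives a multiplier $\mathbf P\mathbf\Lambda\mathbf P^\top\succeq\mathbf 0$ of rank at most $m$, and Lemma 3(a) applies.

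For the cone constraints, we may assume that each $\mathbf v$ is nonzero, and $\mathbb I/p$ is again strictly feasible. If the bound is $u$, there are $\mu_{\mathbf v}\ge0$ such that
$$\langle\mathbf\Sigma,\mathbf X\rangle+\sum_{\mathbf v}\mu_{\mathbf v}\big(\mathbf v^\top\mathbf X\mathbf v-\|\mathbf X\mathbf v\|_2^2\big)\le u\qquad\forall\mathbf X\in\mathcal R .$$
The minors in (2) give $\|\mathbf X\|_\sigma\le\|\mathbf X\|_F\le1$. Consequently, $-\|\mathbf X\mathbf v\|_2^2$ is the minimum of $\|\mathbf y\|_2^2-2\mathbf y^\top\mathbf X\mathbf v$ over $\|\mathbf y\|_2\le\|\mathbf v\|_2$. By the minimax theorem, there are vectors $\mathbf y_{\mathbf v}$, independent of $\mathbf X$, with
$$\langle\mathbf\Sigma,\mathbf X\rangle+\sum_{\mathbf v}\mu_{\mathbf v}\big(\mathbf v^\top\mathbf X\mathbf v-2\mathbf y_{\mathbf v}^\top\mathbf X\mathbf v+\|\mathbf y_{\mathbf v}\|_2^2\big)\le u\qquad\forall\mathbf X\in\mathcal R .$$
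Since $\|\mathbf y_{\mathbf v}\|_2^2\ge\mathbf y_{\mathbf v}^\top\mathbf X\mathbf y_{\mathbf v}$, each bracket is at least $(\mathbf v-\mathbf y_{\mathbf v})^\top\mathbf X(\mathbf v-\mathbf y_{\mathbf v})$. The linear cuts $\mathbf v-\mathbf y_{\mathbf v}$ therefore certify $u$. ∎

### 5.3 Weaker and Stronger Relaxations

The proofs of Theorems 5, 7 and 13 use only three facts about $\mathcal R$: it is compact and convex, its members have trace one and $\ell_1$ norm at most $k$, and it satisfies Lemma 2. These theorems therefore hold for any set with the same properties, with $U$ and $U_{\mathcal V}$ defined accordingly.

One example is the polytope of symmetric matrices with $\operatorname{tr}(\mathbf X)=1$ and $\|\mathbf X\|_1\le k$, for which (3) is the relaxation of d'Aspremont et al. (2007). Another is obtained by adding to (2) the inequalities $(\sum_j|X_{i,j}|)^2\le kX_{i,i}z_i$ of Li and Xie (2020). The matrices of Lemma 2 satisfy these because $\sum_j|X_{i,j}|\le z_i\le kX_{i,i}$. In both cases, the cut complexity is $\Theta(\Psi)$ for $\varepsilon\le c$ and $p\ge1/c$.
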